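# A Single-Identity Proof of the Recoverability Condition in Underdetermined Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Amari, Cichocki, Ho, and Xie characterized the real source vectors that are recovered uniquely by $l^1$-norm minimization: certain optimization problems on the null space of the mixing matrix must all have optimal values below $1/2$. The usual elementary proofs of such criteria expand the norm twice, once for necessity and once for sufficiency. This paper obtains both directions from one exact expansion, for every real matrix and every real source vector. The same expansion gives the least rate at which the norm changes as one leaves the source vector. The accompanying assertion about vectors with one nonzero entry is false without a normalization of the columns. We prove it for columns of unit length and give the exact criterion for general columns. Three probability inequalities for matrices with independent, identically distributed entries follow in a few lines.**

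***Index Terms*—Blind source separation (BSS), $l^1$-norm, null space, recoverability, sparse representation.**

## I. Introduction

Minimizing the $l^1$-norm is a standard way to find a sparse representation of a signal [1]. In underdetermined blind source separation (BSS), it is used to compute the sources once the mixing matrix has been estimated [2]. For a mixing matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in R^{n\times m}$ and a source vector $\mathbf s^*\in R^m$, one solves

$$(P_1)\qquad \min\|\mathbf s\|_1,\quad\text{s.t. }\mathbf{As}=\mathbf{As}^*.$$

We call $\mathbf s^*$ *recoverable* if it is the unique solution of $(P_1)$.

Donoho and Elad [3] and Gribonval and Nielsen [4] showed that $\mathbf s^*$ is recoverable if every nonzero null vector of $\mathbf A$ has less than half of its $l^1$-norm on the support $G$ of $\mathbf s^*$. Li *et al.* [5, Theorem 1] took signs into account and obtained a condition that is also necessary. Their probability analysis rests on this theorem and was continued in [6] and [7].

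The shortest earlier route to the theorem that we know passes through the classical criterion

$$\sum_{k\in G}\operatorname{sign}(s_k^*)\,\delta_k<\sum_{k\notin G}|\delta_k|\quad\text{for all }\boldsymbol\delta\ne\mathbf 0\text{ with }\mathbf A\boldsymbol\delta=\mathbf 0 \tag{1}$$

(see [8], [9, Theorems 4.26 and 4.30], and the variants in [10] and [11, Theorem 3.16]). That route has three steps:

1. For sufficiency, the norm is split along $G$ and bounded below by a subgradient inequality.
2. For necessity, the norm is expanded again, for a perturbation that preserves the signs on $G$.
3. The signed sum in (1) is split and rearranged into the condition of [5].

The proof in [5] also uses two expansions, each over three index sets. Other approaches need more theory, namely dual certificates [12], [13] or directional derivatives of polyhedral convex functions [14].

In this paper, the three steps are replaced by one application of the identity

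$$|u-v|=|u|+|v|-\begin{cases}2\min(|u|,|v|),&uv>0\\0,&uv\le0\end{cases} \tag{2}$$

for real $u$ and $v$. Since (2) is exact whether or not $u-v$ keeps the sign of $u$, large and small perturbations need no separate expansions. Its condition $uv>0$ produces the index sets of [5], and its factor $2$ produces the threshold $1/2$, so no rearrangement is needed either.

Identity (2) is classical. For nonnegative numbers, it underlies the overlap formula for the total variation distance and Scheffé's lemma [15]. Perturbing $\mathbf s^*$ along a normalized null vector is also standard and is done in [5]. Our contribution is the shorter proof obtained by combining the two.

Section II states the recoverability condition, and Section III states the probability inequalities. Section IV gives an example concerning the hypotheses, and Section V concludes. The proofs are in the appendices and use none of the cited results.

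## II. Recoverability Analysis

Let $G=\{k: s_k^*\ne0\}$. For each nonempty $I\subseteq G$, consider the following problem, which is (14) of [5]:

$$\begin{aligned}&\max\sum_{k\in I}|\delta_k|,\quad\text{s.t. }\mathbf A\boldsymbol\delta=\mathbf 0,\ \|\boldsymbol\delta\|_1=1,\\&\delta_ks_k^*>0\ \text{ for }k\in I,\qquad\delta_ks_k^*\le0\ \text{ for }k\in G\setminus I.\end{aligned} \tag{3}$$

Some constraints in (3) are strict, so the word "solvable" has two possible meanings. It may mean that (3) is feasible, the optimal value being a supremum, or that the maximum is attained. The following theorem holds under either meaning.

*Theorem 1:* Let $\mathbf A\in R^{n\times m}$ and $\mathbf s^*\in R^m$ be arbitrary.

1) The vector $\mathbf s^*$ is recoverable if and only if every solvable problem (3), with $\emptyset\neq I\subseteq G$, has optimal value less than $1/2$.

2) Suppose that $G=\{j\}$. Then $\mathbf s^*$ is recoverable if and only if there is no representation

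$$\mathbf a_j=\sum_{k\ne j}y_k\mathbf a_k\quad\text{with}\quad\sum_{k\ne j}|y_k|\le1. \tag{4}$$

In particular, $\mathbf s^*$ is recoverable if the columns of $\mathbf A$ have unit Euclidean length and are pairwise linearly independent.

See Appendix I for the proof.

*Remark 1:* Part 1) is the necessary and sufficient condition of [5]; the standing assumption $|G|<n\le m$ of that paper is not needed. The last assertion of part 2) is printed in [5] without the hypothesis of unit length, although the algorithm there normalizes the estimated columns. Example 1 shows that the hypothesis cannot be dropped. Criterion (4) is the vertex case of the polytope description of recovery in [16].

The following notation treats all the problems (3) together:

$$D=\{\boldsymbol\delta:\mathbf A\boldsymbol\delta=\mathbf 0,\ \|\boldsymbol\delta\|_1=1\},\qquad I(\boldsymbol\delta)=\{k:\delta_ks_k^*>0\},$$

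$$\mu=\max_{\boldsymbol\delta\in D}\sum_{k\in I(\boldsymbol\delta)}|\delta_k|, \tag{5}$$

with $\mu=0$ if $D$ is empty. The maximum exists because $D$ is compact and the sum equals the continuous function $\sum_k\max(0,\delta_k\operatorname{sign}s_k^*)$.

Problem (3) is (5) restricted to those $\boldsymbol\delta$ with $I(\boldsymbol\delta)=I$. Hence no optimal value of (3) exceeds $\mu$, and if $\mu>0$, one of the problems attains $\mu$. Under either meaning of "solvable," the condition in part 1) therefore says

$$\mu<1/2. \tag{6}$$

We claim no novelty for this restatement (cf. [6], [7]).

The proof of Theorem 1 also identifies what $\mu$ measures.

*Corollary 1:* If $\mathbf A$ has a nonzero null vector, then

$$\min_{\mathbf{As}=\mathbf{As}^*,\ \mathbf s\ne\mathbf s^*}\frac{\|\mathbf s\|_1-\|\mathbf s^*\|_1}{\|\mathbf s-\mathbf s^*\|_1}=1-2\mu. \tag{7}$$

*Remark 2:* By (5), $\mu$ depends on $\mathbf s^*$ only through its signs. This gives the known fact that, for fixed $\mathbf A$, the sign pattern determines recoverability [12], [17]. It is also known that a unique solution of $(P_1)$ is a sharp minimum (see [14]). Formula (7) expresses the best sharpness constant in the $l^1$-norm through the optimal values of (3).

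## III. Probability Inequalities

Now let $\mathbf A$ and $\mathbf s^*$ be random and independent. The support of $\mathbf s^*$ is a uniformly chosen set of $l\le m$ indices. Given the support, the entries on it are independent and identically distributed (i.i.d.) with a fixed law on $R\setminus\{0\}$. Write $P(n,m,l)$ for the probability that $\mathbf s^*$ is recoverable.

*Theorem 2:*

1) If the columns of $\mathbf A$ are i.i.d. with a fixed law on $R^n$, then $P(n,m,0)=1$, and $P(n,m,l)$ is nonincreasing in $l$ and in $m$. If, in addition, the columns almost surely have unit length and are pairwise linearly independent, then $P(n,m,1)=1$.

2) If the entries of $\mathbf A$ are i.i.d. with a fixed law on $R$, then $P(n,m,l)$ is also nondecreasing in $n$.

See Appendix II for the proof. These are Theorems 2–4 of [5], with the probability model made explicit and the normalization added to the assertion about $l=1$.

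## IV. Example

*Example 1:* For $b>0$, let

$$\mathbf A=\begin{bmatrix}1&0&b\\0&1&b\end{bmatrix},\qquad\mathbf s^*=[0,0,1]^T.$$

The columns are pairwise linearly independent. The set $D$ consists of $\pm[-b,-b,1]^T/(1+2b)$, so $\mu=1/(1+2b)$. Thus $\mathbf s^*$ is recoverable exactly when $b>1/2$. This includes the case $b=1/\sqrt2$ of unit columns.

For $b=1/2$, both $\mathbf s^*$ and $[b,b,0]^T$ solve $(P_1)$, while $\mu=1/2$. Uniqueness must therefore be part of the meaning of recoverability in Theorem 1.

For $b=1/3$, the feasible vector $[b,b,0]^T$ has norm $2/3<\|\mathbf s^*\|_1$. Pairwise independence alone is therefore insufficient in part 2). This failure persists under small perturbations of $\mathbf A$, so $P(2,3,1)<1$ when the entries of $\mathbf A$ are i.i.d. uniform on $[-1,1]$.

## V. Concluding Remarks

The recoverability condition of [5] was derived by summing one scalar identity over the coordinates. The earlier elementary proofs are already short, so the saving is modest in absolute length. Two expansions of the norm and a rearrangement are replaced by a single equality, which also yields the exact constant (7). The argument is specific to real sources, the setting of [5], because (2) uses the order of the real line.

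## Appendix I
## Proof of Theorem 1 and Corollary 1

1\) By (6), we must show that $\mathbf s^*$ is recoverable if and only if $\mu<1/2$. Both statements hold if $D$ is empty, so suppose that it is not.

The feasible points of $(P_1)$ other than $\mathbf s^*$ are exactly the vectors $\mathbf s^*-t\boldsymbol\delta$ with $t>0$ and $\boldsymbol\delta\in D$. Summing (2) with $u=s_k^*$ and $v=t\delta_k$ gives

$$\frac{\|\mathbf s^*-t\boldsymbol\delta\|_1-\|\mathbf s^*\|_1}{t}=1-2\sum_{k\in I(\boldsymbol\delta)}\min\left(\frac{|s_k^*|}{t},\,|\delta_k|\right). \tag{8}$$

Each summand is at most $|\delta_k|$, with equality for small $t$, so the least value of (8) over all $t$ and $\boldsymbol\delta$ is $1-2\mu$. This is (7), and $\mathbf s^*$ is recoverable exactly when this least value is positive. ∎

2\) Let $G=\{j\}$. Since $D=-D$, we have $\mu\ge1/2$ if and only if some nonzero null vector satisfies $\sum_{k\ne j}|\delta_k|\le|\delta_j|$. Scaling this vector so that $\delta_j=-1$ shows that this is equivalent to (4).

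If the columns have unit length and are pairwise linearly independent, then $|\mathbf a_j^T\mathbf a_k|<1$ for $k\ne j$. As in the coherence argument of [3] and [4], multiplying (4) by $\mathbf a_j^T$ would give $1=\sum_{k\ne j}y_k\mathbf a_j^T\mathbf a_k<1$. Hence (4) is impossible. ∎

## Appendix II
## Proof of Theorem 2

We use the comparisons of [5], applied to the single number $\mu$. Since the columns are i.i.d., we may take $G=\{1,\dots,l\}$. None of the following operations can increase $\mu$ in (5).

- If $l\ge1$, setting $s_l^*=0$ can only remove a term from the sum. The result is a sample of the model $(n,m,l-1)$.
- If $m>l$, deleting $\mathbf a_m$ and the entry $s_m^*=0$ restricts the maximum to $\delta_m=0$. The result is a sample of the model $(n,m-1,l)$.
- If the entries of $\mathbf A$ are i.i.d., appending an independent row of such entries replaces $D$ by a subset. The result is a sample of the model $(n+1,m,l)$.

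Recoverability is the event $\mu<1/2$, so the three inequalities follow. Finally, $\mu=0$ when $l=0$, and the assertion about $l=1$ is part 2) of Theorem 1. ∎
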